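# Bayes Complexity vs Overfitting at Every Temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Głuch and Urbanke bound the test error of a Gibbs posterior by the sharp complexity of the target, at one temperature that depends on the unknown target. We determine what the sharp complexity implies at every temperature. We prove an inequality for the distribution of the prediction error and show that: (i) it holds for all priors, sample sizes and temperatures, with no remainder term, (ii) it is exact, since every distribution that satisfies it is produced by some prior, up to a factor that tends to one as the complexity grows, and (iii) it can be evaluated explicitly. This gives the optimal risk bound, with its leading constant, also at the low temperatures that existing fast-rate bounds exclude. If the temperature is learned by Bayes' rule, we show that the test error is asymptotically at most twice the noise variance, and that the factor two is optimal.

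## 1 Introduction

Many generalization bounds depend on the prior only through the mass it places near the target, e.g., those of Zhang (2006), Bhattacharya et al. (2019) and Głuch and Urbanke (2023). Such bounds suit overparametrized models because they ignore the size of the hypothesis class. They all restrict the temperature of the posterior, however. We ask how much a posterior can overfit without this restriction. Our main observation is that the worst case over all priors reduces to a convex problem about distributions on the real line.

The sample $\mathcal S=\{z_1,\dots,z_N\}$, $z_n=(x_n,y_n)$, is iid with
$$x_n\sim\mathcal D_x,\qquad y_n=g(x_n)+\eta_n,\qquad \eta_n\sim\mathcal N(0,\sigma_e^2),$$
and the noise is independent of the inputs. The hypotheses $f_\theta(x)$ are real-valued and jointly measurable, and $P$ is a prior on a standard Borel parameter space. We put $h_\theta=f_\theta-g$ and write $\|\cdot\|$ for the norm of $L^2(\mathcal D_x)$. The loss is the clipped quadratic loss $\min\{(y-f_\theta(x))^2,C\}$. Its population and sample means, averaged over $\theta\sim Q$, are $L_{\mathcal D}(Q)$ and $L_{\mathcal S}(Q)$.

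We write $D(\cdot\|\cdot)$ for the Kullback–Leibler divergence, $\gamma_v$ for $\mathcal N(0,v)$ with $\gamma_0=\delta_0$, and $\varphi_v$ for its density. The subscripts $e$ and $y$ stand for the variances $\sigma_e^2$ and $\sigma_y^2$.

### 1.1 The PAC Bayes Bound

The posterior at temperature $\sigma_y^2>0$ is
$$Q(d\theta)=\frac{e^{-W_\theta}P(d\theta)}{Z},\qquad W_\theta=\frac1{2\sigma_y^2}\sum_{n=1}^N\Big[(y_n-f_\theta(x_n))^2-\eta_n^2\Big].$$
Subtracting $\eta_n^2$ only changes the normalizing constant $Z$. The *sharp complexity* of $g$ is
$$\chi^\#(g,\epsilon^2)=-\log P\{\theta:\|h_\theta\|\le\epsilon\}.$$
We write $g\in\operatorname{supp}(P)$ if it is finite for all $\epsilon>0$. We start from the following result.

**Theorem (Głuch and Urbanke, 2023).** *Suppose that $g\in\operatorname{supp}(P)$ and $L_{\mathcal D}(P)\ge2\sigma_e^2$, and let $\beta\in(0,1]$. There is a temperature at which $\mathbb E L_{\mathcal S}(Q)=(1+\beta)\sigma_e^2$ and*
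$$\mathbb E L_{\mathcal D}(Q)\le(1+\beta)\sigma_e^2+C\sqrt{\frac{\chi^\#(g,\beta\sigma_e^2)}{2N}}.\tag{1}$$

### 1.2 The Role of the Temperature

Let $\alpha=\sigma_e^2/\sigma_y^2$. We call the posterior *hot* if $\alpha<1$ and *cold* if $\alpha>1$. The case $\alpha=1$ is Bayes' rule.

For hot posteriors, rates faster than (1) are known. Zhang (2006, Corollary 3.1) bounds a Rényi divergence in terms of the prior mass, which gives the rate $\epsilon^2+\chi^\#/N$. See also Bhattacharya et al. (2019), Alquier and Ridgway (2020) and Grünwald and Mehta (2020). Localization removes logarithmic factors (Zhang, 2006; Catoni, 2007). More recently, Wang and Yang (2026) treat singular models, and Høgsgaard et al. (2026) treat the averaged predictor in aggregation. Both require a sufficiently high temperature.

The hot risk bounds diverge as $\alpha\uparrow1$. For $\alpha\ge1$ the standard theory adds entropy or testing conditions (Ghosal et al., 2000; Kleijn and van der Vaart, 2006). An exception is the weak convergence bound of Zhang (2006, Theorem 3.2) for $\alpha=1$, whose proof tilts the likelihood by a function of the observation alone. This is the earlier idea closest to ours. Applied to a function of $y-g(x)$, it already gives a square-root rate at $\alpha=1$, so we do not claim that exponent as new.

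On the negative side, Barron et al. (1999) make a posterior inconsistent using finely oscillating hypotheses, and our worst-case priors are of this kind. Grünwald and Langford (2007) and Grünwald and van Ommen (2017) exhibit inconsistency under misspecification. For binary classification, Manoj and Srebro (2023) and Zhu and Srebro (2025) quantify the limiting overfitting of description-length rules, and Zhu et al. (2026) study PAC-Bayes rules. We are not aware of an exact bound for regression that covers all temperatures.

## 2 The Exact Bound and Bayes Complexity

**Contribution.** We replace (1) by a bound that (i) holds at every temperature, (ii) is optimal among all bounds in terms of $\chi^\#(g,\epsilon^2)$, including the leading constant, and (iii) controls the whole distribution of the prediction error. The inequality behind it, (8) below, also yields (1), Zhang's risk bound and its localized form.

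**Definition 1 (Error law).** Draw $\mathcal S$, then $\theta\sim Q$, then a fresh input $x\sim\mathcal D_x$. The *error law* $\nu$ is the distribution of $h_\theta(x)$. For a distribution $\mu$ on $\mathbb R$ let
$$R(\mu)=\int\min\{h^2,C\}\,\mu(dh).$$

Since $\mathbb E_\eta\min\{(\eta-h)^2,C\}\le\min\{\sigma_e^2+h^2,C\}$, we have $\mathbb E L_{\mathcal D}(Q)\le\sigma_e^2+R(\nu)$.

**Definition 2 (Cost).** For a distribution $\mu$ on $\mathbb R$ let
$$M_\mu(\eta)=\int e^{(2\eta h-h^2)/(2\sigma_y^2)}\mu(dh),\qquad J(\mu)=-\mathbb E_\eta\log M_\mu(\eta).$$
The largest risk available at cost $u$ is
$$\Phi(u)=\sup\{R(\mu):J(\mu)\le u\}.$$

For some $c=c(\mu)$ we have $-c(1+|\eta|)\le\log M_\mu(\eta)\le\eta^2/(2\sigma_y^2)$, so $J$ is finite. It is convex in $\mu$. Put $k(b)=\frac12(b-1-\log b)$, so that $D(\gamma_e\|\gamma_v)=k(\sigma_e^2/v)$. Since $M_\mu=(\mu*\varphi_y)/\varphi_y$,
$$J(\mu)=D(\gamma_e\,\|\,\mu*\gamma_y)-k(\alpha).\tag{2}$$

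For $\epsilon\ge0$ and $0\le\chi<\infty$ we use the abbreviations
$$u=\frac\chi N+\frac{\epsilon^2}{2\sigma_y^2},\qquad \kappa=k(\max\{1,\alpha\}),\qquad U=u+\kappa.$$
Thus $\kappa=0$ unless the posterior is cold. The main theorem follows. It is proved in Appendix A.

**Theorem 1.** *Fix $N\ge1$, $\sigma_e,\sigma_y>0$, $\epsilon$ and $\chi$.*

*(a) For all $\mathcal D_x$, $g$ and $P$ with $\chi^\#(g,\epsilon^2)\le\chi$, the error law satisfies*
$$J(\nu)\le\frac\chi N+\frac{\epsilon^2}{2\sigma_y^2}.\tag{3}$$
*In particular, $R(\nu)\le\Phi(u)$ and $\mathbb E L_{\mathcal D}(Q)\le\sigma_e^2+\Phi(u)$.*

*(b) Conversely, let $\chi\ge1$, let $\mathcal D_x$ be uniform on $[0,1]$, and let $g$ be arbitrary. For every $\mu$ with $J(\mu)\le u$ there is a prior with $g\in\operatorname{supp}(P)$ and $\chi^\#(g,\epsilon^2)\le\chi$ whose error law satisfies, as measures,*
$$\nu\ge(1-\Delta)\mu,\qquad \Delta=6\Big(\frac{1+\alpha}{NU}\Big)^{1/4}.$$

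The worst-case risk therefore lies between $(1-\Delta)\Phi(u)$ and $\Phi(u)$. For bounded $\alpha$ we have $\Delta\to0$ as soon as $\chi\to\infty$, however slowly compared with $N$. The same conclusion holds with any non-negative function of $h$ in place of $\min\{h^2,C\}$.

The next theorem evaluates $\Phi$. It is proved in Appendix B.

**Theorem 2.** *For $b>\alpha$ let $\lambda_b=(1-\alpha/b)/(2\sigma_y^2)$. Then*
$$\Phi(u)\le C\,\frac{1-e^{-u-k(b)}}{1-e^{-\lambda_bC}}\le\big(u+k(b)\big)\Big(C+\frac1{\lambda_b}\Big).\tag{4}$$
*Moreover, if $U>0$, then $\frac15\Psi\le\Phi(u)\le16\Psi$, where*
$$\Psi=\min\Big\{C,\;CU+\frac{\sigma_y^2\,U}{(1-\alpha)_++\sqrt U}\Big\}.\tag{5}$$

**Discussion of Assumptions.** Part (a) of Theorem 1 needs no condition on $L_{\mathcal D}(P)$, no boundedness of the hypotheses and no entropy bound. Its proof uses only that the noise is independent of the input, centered and of finite variance, with $J$ as in Definition 2. It also covers inexact sampling. If an algorithm returns $Q'$ in place of $Q$, then (3) holds with $\mathbb E D(Q'\|Q)/N$ added on the right.

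**Bound (3) in terms of limiting complexity.** Suppose that the limiting complexity $d=\lim_{\epsilon\to0}\chi^\#(g,\epsilon^2)/\log(1/\epsilon)$ is finite. Taking $\epsilon^2=1/N$ gives $u=(d/2+o(1))\log N/N$. Every fixed hot temperature then has risk $O(\log N/N)$. By Example 3 below, Bayes' rule has risk at most
$$\sigma_e^2\sqrt{\frac{(2d+o(1))\log N}{N}}.$$
Here the noise variance takes the place of the clipping level $C$ in (1).

**Main message.** Formula (5) has three regimes. If $1-\alpha\gg\sqrt u$, the worst-case risk is linear in $u$. In the window $|1-\alpha|\lesssim\sqrt u$ it is of order $\min\{C,\sigma_e^2\sqrt u+Cu\}$. For a colder posterior it stays positive even when $u=0$. Cooling acts as if $N\,D(\gamma_e\|\gamma_y)$ had been added to the complexity of the target.

## 3 Models

One family of priors gives all our lower bounds. Let $\mathcal D_x$ be uniform on $[0,1]$, and split $[0,1]$ into $m$ equal cells $I_1,\dots,I_m$. The *step prior* $P_{\mu,m}$ is the law of
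$$g+\sum_{j=1}^mH_j\mathbf 1_{I_j},\qquad H_1,\dots,H_m\ \text{iid with law }\mu.$$
These priors and their mixtures are measurable images of a Gaussian. They can thus be viewed as hypothesis classes with Gaussian parameters.

Call the inputs *separated* if $x_1,\dots,x_N$ and the test input $x$ lie in distinct cells. This event is independent of the noise and has probability at least $1-(N+1)^2/m$. Independence of the $H_j$ gives the following.

**Fact 1.** *If the inputs are separated, then*
$$\int e^{-W_\theta}\,dP_{\mu,m}=\prod_{n=1}^NM_\mu(\eta_n),$$
*and $h_\theta(x)$ has law $\mu$ under the posterior of $P_{\mu,m}$.*

So $J(\mu)$ is the marginal log-likelihood lost per sample by a prior whose errors are independent with law $\mu$. Theorem 1 says that no prior produces this error law more cheaply.

We will often use the law $\mu_0=\gamma_{(\sigma_e^2-\sigma_y^2)_+}$. By (2), $J(\mu_0)=-\kappa$.

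## 4 Why Hot and Bayes Posteriors Generalize Well

For $\alpha\le1$ we have $\kappa=0$, so Theorem 2 gives $\Phi(u)\to0$ as $u\to0$. We now compute the leading constants, keeping $C$, $\sigma_e$ and $\sigma_y$ fixed.

### 4.1 The Hot Case

**Example 1 (Hot posterior).** Let $\alpha<1$. The choice $b=1$ in (4) is the bound that follows from Zhang (2006). For $u>0$ it is never the best choice, because $k'(1)=0$ while $\lambda_b$ has positive derivative. The gain is unbounded as $\alpha\uparrow1$.

At fixed $\alpha$, however, $b=1$ is correct to first order. For $\mu=(1-p)\delta_0+p\delta_{\sqrt C}$ we have $R(\mu)=pC$, and differentiating at $p=0$ gives $J(\mu)=p(1-e^{-\lambda_1C})+o(p)$. Hence
$$\Phi(u)\sim\frac{Cu}{1-e^{-\lambda_1C}}\qquad(u\to0).$$

At $\sigma_y^2=C+2\sigma_e^2$, formula (5) gives the known order $\min\{C,\epsilon^2+(C+\sigma_e^2)\chi/N\}$. It also shows that no temperature improves this order when $C\ge\sigma_e^2$.

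**Example 2 (Localization).** Let $\alpha<1$ and $\bar Q=\mathbb E Q$. Put $r(\theta)=\mathbb E_x\min\{h_\theta(x)^2,C\}$ and $c=(C+1/\lambda_1)^{-1}$. Inequalities (9) and (10) below give
$$Nc\,R(\nu)+D(\bar Q\|P)\le Nu.$$
Since $R(\nu)=\int r\,d\bar Q$, the Donsker–Varadhan inequality yields
$$\tfrac12Nc\,R(\nu)\le Nu+\log\int e^{-Nc\,r/2}\,dP.$$
This is a localized bound as in Zhang (2006) and Catoni (2007). Suppose that $P\{\|h_\theta\|\le\epsilon\}$ and $P\{r\le\epsilon^2\}$ are both of order $\epsilon^d$. Then the logarithms cancel at $\epsilon^2=1/N$, and $R(\nu)=O(1/N)$.

### 4.2 The Bayes Case

**Example 3 (Bayes' rule).** Let $\alpha=1$ and $u>0$. Take $b=1+2\sqrt u$ in (4). Then $k(b)\le u$, so for every prior
$$\mathbb E L_{\mathcal D}(Q)\le\sigma_e^2+\Phi(u)\le\sigma_e^2+2\sigma_e^2\sqrt u+(2C+4\sigma_e^2)u.\tag{6}$$
The centered Gaussian law of variance $2\sigma_e^2\sqrt u$ has cost $k(1/b)\le u$. Therefore
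$$\Phi(u)\sim2\sigma_e^2\sqrt u\qquad(u\to0).$$
By Theorem 1(b), the constant $2$ in front of the square root cannot be reduced.

## 5 Why Cold Posteriors Can Generalize Poorly

For $\alpha>1$ some error laws have negative cost. The likelihood expects less noise than the data contain, and so it favors hypotheses that supply the missing variance.

### 5.1 Fixed Temperature

The priors in Theorem 1(b) depend on $N$. A negative cost is enough to make a single prior overfit.

**Lemma 1.** *Let $\mathcal D_x$ be uniform on $[0,1]$ and let $J(\mu)<0$. There is a prior, independent of $N$ and with mass at least $1/2$ at $g$, whose error laws converge to $\mu$ in total variation along a sequence of sample sizes.*

**Example 4 (Limiting risk).** Let $\alpha>1$. Convexity of $J$ makes $\Phi$ concave on $[-\kappa,\infty)$, and hence continuous at $0$. Theorem 1(a) and Lemma 1 then give
$$\sup\ \limsup_{N\to\infty}R(\nu)=\Phi(0)>0.$$
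The supremum is over all fixed $\mathcal D_x$, $P$ and $g\in\operatorname{supp}(P)$.

**Example 5 (Small noise).** Fix any $\alpha$ and $u$, and let $\sigma_e^2/C\to0$. Then
$$\frac{\Phi(u)}C\longrightarrow1-e^{-u-\kappa}.\tag{7}$$
For the upper bound, take the limit in (4) and then let $b\downarrow\max\{1,\alpha\}$. For the lower bound, take
$$\mu=e^{-U}\mu_0+(1-e^{-U})\delta_{\sqrt C}.$$
Since $M_\mu\ge e^{-U}M_{\mu_0}$, its cost is at most $U-\kappa=u$. Thus $\Phi(u)\ge C(1-e^{-U})$ for all values of the parameters.

For $u=0$ and $\alpha>1$, the limit in (7) is $1-\sqrt\alpha\,e^{-(\alpha-1)/2}$. Underestimating the noise variance by a factor of two can therefore cost $14\%$ of the maximal loss, however small the noise is.

**Example 6 (Other noise distributions).** Theorem 1(a) and Lemma 1 hold for any centered noise of finite variance that is independent of the input. Let
$$s_*=\inf\{s:\mathbb Ee^{t\eta}\le e^{st^2/2}\text{ for all }t\},\qquad G(h)=\mathbb Ee^{(2\eta h-h^2)/(2\sigma_y^2)}.$$

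If $\sigma_y^2>s_*$, then $G(h)\le e^{-\lambda h^2}$ for some $\lambda>0$. So $J(\mu)\ge1-\int G\,d\mu\ge R(\mu)/(C+1/\lambda)$, and the risk is $O(u)$.

If $\sigma_y^2<s_*$, then $G(h)>1$ for some $h\ne0$. By monotone convergence, $J((1-p)\delta_0+p\delta_h)/p\to1-G(h)<0$ as $p\downarrow0$. Lemma 1 then gives a prior whose risk does not tend to zero.

The critical temperature is thus the sub-Gaussian variance proxy $s_*$. For noise that is not sub-Gaussian, every fixed temperature can overfit.

### 5.2 Learned Temperature

We return to Gaussian noise. When $\sigma_e$ is unknown, it is common to place a prior $\Lambda$ on the variance and use
$$Q(d\theta,dv)\propto P(d\theta)\Lambda(dv)\prod_{n=1}^N\varphi_v(y_n-f_\theta(x_n)).$$
This posterior needs no tuning. It can still overfit, but only by an amount comparable to the noise.

**Theorem 3.** *Let $\Lambda$ have a continuous positive density on $(0,\infty)$. Put*
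$$\zeta_N=-\log\Lambda\big([\sigma_e^2,\sigma_e^2(1+N^{-1/2})]\big)=\tfrac12\log N+O(1),\qquad u'=\frac{\chi^\#(g,\epsilon^2)+\zeta_N+1}N+\frac{\epsilon^2}{2\sigma_e^2}.$$
*Then, for all $\mathcal D_x$, $g$, $P$, $N$ and $\epsilon$,*
$$\mathbb E L_{\mathcal D}(Q)\le2\sigma_e^2+2\sigma_e\sqrt{Cu'}+3Cu'.$$
*Conversely, let $\mathcal D_x$ be uniform on $[0,1]$, let $0<v_0<\sigma_e^2$, and let $\chi_N\to\infty$ arbitrarily slowly. There are priors $P_N$ with mass $e^{-\chi_N}$ at $g$ whose error laws converge to $\gamma_{v_0}$ in total variation.*

In the converse, the test loss tends to $\int\min\{z^2,C\}\,\gamma_{\sigma_e^2+v_0}(dz)$. This approaches $2\sigma_e^2$ as $v_0\uparrow\sigma_e^2$ and $C\to\infty$. So the leading factor $2$ is optimal.

### 5.3 Summary

The sharp complexity constrains the error law through (3), and for large complexity it imposes no further constraint. Membership in the support of the prior guarantees vanishing risk exactly when $\sigma_y\ge\sigma_e$. Our lower bounds concern the worst prior of a given complexity. A particular network may do better, but proving this requires information beyond $\chi^\#(g,\epsilon^2)$.

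## Appendix A. Generalization bound

We use the following elementary estimates, each obtained by integrating a bound on the derivative:
$$k(1+x)\le\frac{x^2}4,\quad k\Big(\frac1{1+x}\Big)\le\frac{x^2}4\quad(x\ge0),\qquad k(b)\ge\frac{(b-1)^2}{4b}\quad(b\ge1).$$

### Proof of Theorem 1(a)

We compare the joint law of noise and error at a training point with the same law at a test point. The reduction to one sample point follows Bu et al. (2020). The variational formula in the last step is familiar from lossy coding with a mismatched codebook (Dembo and Kontoyiannis, 2002).

Let $\pi$ be the law of $(\eta_i,h_\theta(x_i))$, where $\theta\sim Q$ and $i$ is an independent uniform index in $\{1,\dots,N\}$. Its first marginal is $\gamma_e$. The corresponding law at a test point is $\gamma_e\otimes\nu$.

**First step.** Let $B=\{\theta:\|h_\theta\|\le\epsilon\}$. Restricting the integral to $B$ and applying Jensen's inequality gives
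$$-\log Z\le-\log P(B)+\int W_\theta\,P(d\theta\mid B).$$
For $\theta\in B$ we have $\mathbb EW_\theta=N\|h_\theta\|^2/(2\sigma_y^2)$. Also $-\log Z=D(Q\|P)+\int W_\theta\,dQ$. Taking expectations,
$$\mathbb ED(Q\|P)+N\,\mathbb E_\pi\frac{h^2-2\eta h}{2\sigma_y^2}\le Nu.$$
Both terms are finite, because the first is non-negative and $h^2-2\eta h\ge-\eta^2$.

**Second step.** Let $\bar Q=\mathbb EQ$. In terms of mutual information,
$$\mathbb ED(Q\|P)=I(\theta;\mathcal S)+D(\bar Q\|P).$$
The samples are independent, so $I(\theta;\mathcal S)\ge\sum_nI(\theta;z_n)$.

Consider the map $(\theta,x,y)\mapsto(y-g(x),h_\theta(x))$. It sends the product of the laws of $\theta$ and $z_n$ to $\gamma_e\otimes\nu$. It sends their joint law to a measure $\pi_n$, and $\pi=\frac1N\sum_n\pi_n$. Data processing and convexity of the divergence give
$$\sum_nI(\theta;z_n)\ge\sum_nD(\pi_n\|\gamma_e\otimes\nu)\ge N\,D(\pi\|\gamma_e\otimes\nu).$$
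Together with the first step,
$$D(\pi\|\gamma_e\otimes\nu)+\mathbb E_\pi\frac{h^2-2\eta h}{2\sigma_y^2}+\frac{D(\bar Q\|P)}N\le u.\tag{8}$$

**Third step.** Define the probability measure
$$\pi^*(d\eta,dh)=\frac{e^{(2\eta h-h^2)/(2\sigma_y^2)}}{M_\nu(\eta)}\,\gamma_e(d\eta)\,\nu(dh).$$
Then
$$0\le D(\pi\|\pi^*)=D(\pi\|\gamma_e\otimes\nu)+\mathbb E_\pi\frac{h^2-2\eta h}{2\sigma_y^2}+\mathbb E_\pi\log M_\nu(\eta).$$
The first marginal of $\pi$ is $\gamma_e$, so the last term equals $-J(\nu)$. Hence (8) gives
$$J(\nu)+\frac{D(\bar Q\|P)}N\le u,\tag{9}$$
which implies (3).

For another data-dependent distribution $Q'$, the first step uses instead the identity
$$D(Q'\|P)+\int W_\theta\,dQ'=-\log Z+D(Q'\|Q).$$
The other steps are unchanged. ∎

**Note.** Inequality (8) contains (1) with the same constant. Take $\epsilon^2=\beta\sigma_e^2$ and $\chi=\chi^\#(g,\epsilon^2)$. At the temperature used in (1),
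$$\mathbb E_\pi(\eta-h)^2\ge\mathbb EL_{\mathcal S}(Q)=\sigma_e^2+\epsilon^2.$$
So (8) gives $D(\pi\|\gamma_e\otimes\nu)\le\chi/N$, and (1) follows from Pinsker's inequality.

### Proof of Theorem 1(b)

Let $\delta=\Delta/3$, so that $\delta^4=16(1+\alpha)/(NU)$. If $\Delta\ge1$, the point mass at $g$ satisfies the claim. We therefore assume $\delta<1/3$.

Put $\mu'=(1-\delta)\mu+\delta\mu_0$. By convexity,
$$J(\mu')\le(1-\delta)u-\delta\kappa=u-\delta U.$$
Let the prior put mass $e^{-\chi}$ on the function $g+\epsilon$ and the remaining mass on $P_{\mu',m}$. Then $\chi^\#(g,\epsilon^2)\le\chi$. Choose $m$ so that the inputs are separated with probability at least $1-\delta/8$.

By Fact 1, on separated inputs the posterior odds of the step component are
$$O=(e^\chi-1)\exp\Big(\sum_nX_n\Big),\qquad X_n=\log M_{\mu'}(\eta_n)-\frac{2\eta_n\epsilon-\epsilon^2}{2\sigma_y^2}.$$
The variable $O$ depends only on the noise. Fact 1 therefore also gives
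$$\nu\ge\Big(1-\frac\delta8\Big)\,\mathbb E\Big[\frac O{1+O}\Big]\,(1-\delta)\,\mu.$$

Let $T=\chi+\sum_nX_n$. Since $\chi\ge1$, we have $O\ge e^T/2$. Moreover,
$$\mathbb ET=N\big(u-J(\mu')\big)\ge\delta NU.$$
It remains to show that $T$ concentrates.

**Variance bound.** Write
$$X_1=Y+\log M_{\mu_0}(\eta_1)-\frac{\eta_1\epsilon}{\sigma_y^2}+\frac{\epsilon^2}{2\sigma_y^2},\qquad Y=\log\frac{M_{\mu'}(\eta_1)}{M_{\mu_0}(\eta_1)}.$$
We first check that $\mathbb Ee^Y\le1$.

- If $\alpha\le1$, then $M_{\mu_0}=1$ and $\mathbb Ee^Y=\int e^{-(1-\alpha)h^2/(2\sigma_y^2)}\mu'(dh)\le1$.
- If $\alpha>1$, then $M_{\mu_0}=\varphi_e/\varphi_y$ and $\mathbb Ee^Y=\int(\mu'*\varphi_y)(z)\,dz=1$.

Next, $Y\ge\log\delta$, so Taylor's formula gives $e^Y-1-Y\ge\delta Y^2/2$. Since $-\mathbb EY=J(\mu')+\kappa\le U$, we obtain $\mathbb EY^2\le2U/\delta$.

The second term of $X_1$ vanishes for $\alpha\le1$. For $\alpha>1$ it equals $(\alpha-1)\eta_1^2/(2\sigma_e^2)-\frac12\log\alpha$, and its variance is $(\alpha-1)^2/2\le2\alpha\kappa$. The third term has variance $\alpha\epsilon^2/\sigma_y^2\le2\alpha u$. Therefore
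$$\operatorname{Var}X_1\le3\Big(\frac{2U}\delta+2\alpha U\Big)\le\frac{6(1+\alpha)U}\delta.$$

**Conclusion.** By Chebyshev's inequality,
$$\mathbb P\Big(T<\frac{\delta NU}2\Big)\le\frac{24(1+\alpha)}{\delta^3NU}.$$
On the complementary event, $1/(1+O)\le2e^{-\delta NU/2}\le4/(\delta NU)$. Thus
$$\mathbb E\frac1{1+O}\le\frac{28(1+\alpha)}{\delta^3NU}=\frac74\delta,$$
and $\nu\ge(1-\frac{23}8\delta)\mu$.

To ensure $g\in\operatorname{supp}(P)$, move a small positive mass from the step component to $g$. As this mass tends to zero, the expected posterior weight of the step component on separated inputs converges to $\mathbb E[O/(1+O)]$, by dominated convergence. A small enough mass thus leaves $\nu\ge(1-3\delta)\mu=(1-\Delta)\mu$. ∎

## Appendix B. Omitted proofs

By concavity and the estimate $1-e^{-x}\ge x/(1+x)$, for every $\lambda>0$,
$$1-e^{-\lambda\min\{h^2,C\}}\ge\frac{1-e^{-\lambda C}}C\min\{h^2,C\}\ge\frac{\min\{h^2,C\}}{C+1/\lambda}.$$
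We call this the chord bound.

### Proof of Theorem 2

**The bound (4).** Let $t=(b-\alpha)/\sigma_e^2>0$. Then $1+t\sigma_y^2=b/\alpha$, and a Gaussian integral gives
$$\int e^{-tz^2/2}\varphi_y(z-h)\,dz=\sqrt{\alpha/b}\;e^{-\lambda_bh^2}.$$
Apply the Donsker–Varadhan inequality with the function $-tz^2/2$. For any $\mu$,
$$D(\gamma_e\|\mu*\gamma_y)\ge-\frac{b-\alpha}2+\frac12\log\frac b\alpha-\log\int e^{-\lambda_bh^2}\mu(dh).$$
The first two terms on the right sum to $k(\alpha)-k(b)$. By (2),
$$\int e^{-\lambda_bh^2}\mu(dh)\ge e^{-J(\mu)-k(b)}.$$
The chord bound now gives
$$R(\mu)\le C\,\frac{1-e^{-J(\mu)-k(b)}}{1-e^{-\lambda_bC}}\le\big(J(\mu)+k(b)\big)\Big(C+\frac1{\lambda_b}\Big),\tag{10}$$
and (4) follows.

For the rest of the proof, let $w=(1-\alpha)_++\sqrt U$.

**Upper bound.** If $U\ge1$, then $\Psi=C\ge\Phi(u)$. Let $U<1$ and take $b=\max\{1,\alpha\}(1+\sqrt U)$. Then
$$1-\frac\alpha b=\frac w{1+\sqrt U}\ge\frac w2,\qquad k(b)=\kappa+\frac{(\alpha-1)_+\sqrt U}2+k(1+\sqrt U).$$
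If $\alpha>1$, then $(\alpha-1)^2\le4\alpha\kappa\le4\alpha U$. Since $U<1$, this forces $\alpha<6$, and hence $\alpha-1\le5\sqrt U$. So in all cases
$$u+k(b)\le U+\tfrac52U+\tfrac14U\le4U.$$
By (4), $\Phi(u)\le4U(C+4\sigma_y^2/w)$. Together with $\Phi(u)\le C$, this gives $\Phi(u)\le16\Psi$.

**Lower bound.** The law constructed in Example 5 gives
$$\Phi(u)\ge C(1-e^{-U})\ge0.63\,C\min\{1,U\}.$$

For a second bound, put $s=U/w\le\sqrt U$, $a=\min\{1,\alpha\}$, and
$$v=(1+s)\frac{\sigma_e^2}a-\sigma_y^2\ge s\sigma_y^2.$$
We have $k(\alpha)=k(a)+\kappa$. By (2),
$$J(\gamma_v)+\kappa=k\Big(\frac a{1+s}\Big)-k(a)=\frac12\Big[\log(1+s)-\frac{as}{1+s}\Big]\le\frac{s(1-a+s)}2\le\frac{sw}2\le U.$$
So $J(\gamma_v)\le u$. A standard Gaussian exceeds $1$ in absolute value with probability greater than $0.3$. Therefore
$$\Phi(u)\ge R(\gamma_v)\ge0.3\min\{C,s\sigma_y^2\}.$$
Combining the two bounds,
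$$\Psi\le C\min\{1,U\}+\min\{C,s\sigma_y^2\}\le5\,\Phi(u).\qquad∎$$

### Proof of Lemma 1

Let $m_0=1$. For $j\ge1$ put $N_j=j(m_{j-1}+j)$, and let $m_j\ge j(N_j+1)^2$ be a power of two. The corresponding partitions of $[0,1]$ are nested. Take
$$P=\tfrac12\delta_g+\sum_{i\ge1}2^{-i-1}P_{\mu,m_i},$$
and consider the sample size $N=N_j$.

Under $\delta_g$ and the components with $i<j$, the vector $(h_\theta(x_n))_{n\le N}$ lies in a subspace of dimension at most $m_{j-1}$. This subspace depends only on the inputs. If $\Pi$ is the orthogonal projection onto it, then
$$-W_\theta\le\frac{|\Pi(\eta_1,\dots,\eta_N)|^2}{2\sigma_y^2}.$$
The right side has mean at most $\alpha m_{j-1}/2=o(N_j)$. So these components contribute at most $e^{o(N_j)}$ to $Z$, in probability.

With probability at least $1-1/j$, the inputs are separated for $m_j$, and hence for all $m_i$ with $i\ge j$. By Fact 1 and the law of large numbers, the components with $i\ge j$ then contribute
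$$2^{-j}\prod_nM_\mu(\eta_n)=\exp\big(N_j(-J(\mu)+o(1))\big),$$
again in probability. Since $J(\mu)<0$, their total posterior weight tends to one. Under each of them the test error has law $\mu$, by Fact 1. ∎

### Proof of Theorem 3

**Upper bound.** We may assume $u'<\infty$. The posterior is $Q=e^{-W}(P\otimes\Lambda)/Z$, where now
$$W_{\theta,v}=\sum_n\log\frac{\varphi_e(\eta_n)}{\varphi_v(\eta_n-h_\theta(x_n))}.$$
Since $\mathbb Ee^{-W_{\theta,v}}=1$, the constant $Z$ is almost surely finite.

Suppose that $\|h_\theta\|\le\epsilon$ and $1\le v/\sigma_e^2\le1+N^{-1/2}$. Then
$$\frac{\mathbb EW_{\theta,v}}N=\frac{\|h_\theta\|^2}{2v}+k\Big(\frac{\sigma_e^2}v\Big)\le\frac{\epsilon^2}{2\sigma_e^2}+\frac1{4N}.$$
Jensen's inequality on this set of parameters bounds $-\log Z$ from above by an integrable variable of mean at most $Nu'$.

Fix $0<t\le1/C$ and write $\rho=1/(1+tv)$. For every $h$ and $v$,
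$$\mathbb E_\eta\Big[e^{-t\eta^2/2}\,\frac{\varphi_v(\eta-h)}{\varphi_e(\eta)}\Big]=\sqrt\rho\;e^{-\rho th^2/2}\le e^{-t\min\{h^2,C\}/2}.$$
The inequality holds because $A=t\min\{h^2,C\}\le1$, so that $\sqrt\rho\,e^{-\rho A/2}$ is increasing in $\rho\in(0,1]$.

Let $\psi(\theta)=Nr(\theta)/(C+2/t)$, with $r$ as in Example 2, and let $V=\frac t2\sum_n\eta_n^2$. Average the last display over $x$, apply the chord bound, and use independence of the samples. This gives
$$\mathbb Ee^{\psi(\theta)-W_{\theta,v}-V}\le1\qquad\text{for all }\theta,v.$$
Jensen's inequality under $Q$ gives
$$\int\psi\,dQ\le\log\int e^{\psi-W-V}\,d(P\otimes\Lambda)+V-\log Z.$$
The first term on the right has non-positive expectation, by Jensen's inequality and Fubini's theorem. Hence
$$R(\nu)\le\Big(C+\frac2t\Big)\Big(u'+\frac{t\sigma_e^2}2\Big)=\sigma_e^2+Cu'+\frac{2u'}t+\frac{Ct\sigma_e^2}2.$$
Choosing $t=\min\{1/C,\;2\sqrt{u'/(C\sigma_e^2)}\}$ yields
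$$R(\nu)\le\sigma_e^2+2\sigma_e\sqrt{Cu'}+3Cu'.$$
The claim follows from $\mathbb EL_{\mathcal D}(Q)\le\sigma_e^2+R(\nu)$.

**Lower bound.** Take
$$P_N=e^{-\chi_N}\delta_g+(1-e^{-\chi_N})P_{\gamma_{v_0},m},\qquad m=(N+1)^3.$$
The inputs are separated with probability tending to one. Let $p$ be the density of $\Lambda$, and let $F(v)=\prod_n\varphi_v(\eta_n)$. On separated inputs, integrating out the independent Gaussian step heights shows that the posterior odds of the step component are
$$(e^{\chi_N}-1)\,\frac{\int F(v+v_0)p(v)\,dv}{\int F(v)p(v)\,dv}.$$

Let $K\subset(v_0,\infty)$ be a compact neighborhood of $\sigma_e^2$, and let $c=\min_{v\in K}p(v-v_0)/p(v)>0$. The fraction above is at least
$$c\,\frac{\int_KF(v)p(v)\,dv}{\int F(v)p(v)\,dv}.$$
The last ratio is the posterior probability of $K$ in the one-parameter model $\mathcal N(0,v)$. That posterior is consistent at $\sigma_e^2$, because $p$ is positive (Schwartz, 1965). So the ratio tends to one in probability, and the odds tend to infinity. On separated inputs, the test error has law $\gamma_{v_0}$ under the step component. This proves the claim. ∎
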